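# Superadditivity in quantum reading: generic memory cells and a dichotomy for unitary cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard lower bound on the quantum reading capacity probes every memory cell with the same state and decodes jointly. We ask when this bound, or its analogue for adaptively read blocks of $k$ cells, can equal the capacity. For finite families of finite-dimensional channels, with or without an average energy constraint, we show that a block attains the capacity only if its outputs commute with their average or its probe is stationary for every codeword separately. Otherwise, one weak parity check, combined with quantum feed-forward, gives a higher rate. It follows that the single-cell bound is strictly below the capacity for almost every family of two or more channels with input and output dimensions at least two. This holds without an energy constraint, and also for almost every choice of Hamiltonian and budget. For unitary families without an energy constraint, either one cell attains the logarithm of the dimension of their linear span, or no finite block attains the capacity. The second case holds for the qubit phase cell of Lupo and Pirandola at every angle in $(0,\pi)$. For this cell, we locate the shortest block that beats the single-cell rate to within a logarithmic factor as the angle approaches $\pi$, and show that its length diverges.

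## I. Introduction

### A. Background and motivation

A memory cell is a finite family of quantum channels. A writer stores a message by choosing one channel for each of $n$ cells, and a reader recovers it by using each channel once [Pir11, PLGMB11]. Das and Wilde [DW19] defined the reading capacity $R$ for readers who may process a quantum memory between uses.

Singh, Huang, and Wilde [SHW26] recently bounded $R$ from both sides under an average energy constraint. Their upper bound uses the Belavkin–Staszewski relative entropy. Their lower bound is the single-cell rate $R^{(1)}$, and they give an algorithm that searches for the best probe and prior. For jointly classical–quantum channels without an energy constraint, $R^{(1)}=R$ [PW26, SHW26].

One could run such a search over blocks of $k$ cells, obtaining rates $R^{(k)}$ whose supremum is $R$. This raises the question that we study: *when does the search end at a finite block length?*

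The closest earlier result is due to Lupo and Pirandola [LP17]. For two qubit unitaries differing by a small phase $\theta$, they showed that entangled probes and a repetition code beat $R^{(1)}$. Their schemes carry at most half a bit per cell and give no improvement for $\theta\ge\pi/2$. They leave open whether superadditivity is typical and whether a longer block is optimal.

Related questions have been studied for other tasks. Xu and Fang [XF26] obtained a finite-attainment dichotomy for the regularized channel relative entropy and proved that nonattainment is generic. That problem has no writer, whereas our argument depends on changing the writer's code. Das [Das26] used direct sums to construct channels whose classical capacity is attained at no finite block length. Cubitt et al. [CEM+15] constructed channels whose quantum capacity becomes visible only after arbitrarily many uses.

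### B. Summary of results

Theorem 1 gives a necessary condition for a block to attain the capacity. If the condition fails, the writer weakly correlates one block with a parity of many earlier blocks. The reader coherently transfers its information about that parity into the next probe. The gain is governed by the Hessian of the Belavkin–Staszewski relative entropy, and the writer's cost by the smaller Hessian of the Umegaki relative entropy. For noncommuting outputs, their ratio grows exponentially with the length of the parity.

Theorem 2 settles finite attainment for all unitary cells without an energy constraint. Such a cell attains its capacity either at $k=1$, with a maximally mixed average output on a space of the largest possible dimension, or never.

Theorem 3 shows that $R>R^{(1)}$ for almost every nontrivial memory cell of any given size. Thus, the lower bound of [SHW26] is almost never tight, even when optimized globally.

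Theorem 4 treats the cell of [LP17] at every angle in $(0,\pi)$. For example, at $\theta=0.99\pi$ and without an energy constraint, no block of up to $2000$ cells improves on one cell, yet no finite block is optimal.

Several ingredients have precedents. Feeding a nonorthogonal output into a later channel use appears in [HHLW10]. The first-order benefit of a weakly entangled starting state appears in [DVC+01], and parities of pure-state channels are analyzed in [Ren17]. The comparison of the two Hessians belongs to the theory of monotone metrics [Pet96]. One step of Theorem 2 uses a logarithmic singularity of the entropy, as in [Sid21].

### C. Paper organization

Section II collects the entropy facts we need, and Section III defines the block rates. Section IV contains Theorems 1–3, and Section V treats the qubit phase cell. Appendix A gives the dimension count for Theorem 3.

## II. Notation and preliminaries

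### A. Quantum states and channels

All systems are finite dimensional. We write $\psi$ for both a unit vector and its projector, and $\mathcal M^\dagger$ for the adjoint of a channel. Identity factors are often suppressed. Logarithms are natural, and the logarithm of a positive semidefinite operator is set to zero on its kernel.

### B. Quantum relative entropies and their identities

Let $S$ be the von Neumann entropy and $D$ the Umegaki relative entropy. For $\tau>0$ and Hermitian $\delta$, define

$$
J_\tau(\delta)=\operatorname{Tr}[\delta\tau^{-1/2}\delta\tau^{-1/2}],\qquad
\widehat J_\tau(\delta)=\operatorname{Tr}[\delta\tau^{-1}\delta].
$$

The second form is the Hessian of the Belavkin–Staszewski relative entropy. Both forms are multiplicative under tensor products. In an eigenbasis of $\tau$, they weight $|\delta_{ij}|^2$ by the geometric and arithmetic means of $1/\tau_i$ and $1/\tau_j$, respectively. Hence

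$$
J_\tau(\delta)<\widehat J_\tau(\delta)\quad\text{whenever }[\delta,\tau]\ne0. \tag{1}
$$

The sandwiched Rényi divergence of order two dominates $D$ [MDS+13]. For states $\omega$ and $\tau>0$, this gives

$$
D(\omega\|\tau)\le\ln\big(1+J_\tau(\omega-\tau)\big)\le J_\tau(\omega-\tau). \tag{2}
$$

An ensemble $\{q_u,\rho_u\}$ with average $\sigma$ has Holevo information $\chi=\sum_uq_uD(\rho_u\|\sigma)$. If $q$ maximizes $\chi$, then [SW01]

$$
D(\rho_u\|\sigma)\le\chi\ \text{ for all }u,\quad\text{with equality when }q_u>0. \tag{3}
$$

Finally, along a real-analytic curve of states $\rho(t)$ defined near $t=0$, the entropy has derivative $-\operatorname{Tr}[\dot\rho\ln\rho]$ at zero. This holds for singular $\rho(0)$ too, since the eigenvalues that vanish at zero are $O(t^2)$.

## III. Reading capacity and block rates

Fix a memory cell $\mathcal N=\{\mathcal N^x_{A\to B}\}_{x\in\mathcal X}$, a Hamiltonian $H$ on $A$, and a budget $E>E_0:=\lambda_{\min}(H)$. The capacity $R(E)$ is the largest rate achievable with vanishing error by adaptive readers whose mean input energy per cell is at most $E$ for every message [DW19, SHW26]. The unconstrained case corresponds to $H=0$, and we then omit $E$.

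**Definition 1.** A *$k$-cell scheme* consists of a prior $q$ on words $u\in\mathcal X^k$, a pure probe $\psi$ on $AF_1$, and channels $BF_i\to AF_{i+1}$ applied between the cells. The systems $F_i$ are the reader's memory.

Let $\mathcal M_u$ be the resulting channel from $AF_1$ to $BF_k$. Let $H_u$ be the observable on $AF_1$ whose expectation is the total energy entering the $k$ cells. Write

$$
\rho_u=\mathcal M_u(\psi),\qquad \sigma=\sum_uq_u\rho_u,\qquad e=\sum_uq_u\langle\psi|H_u|\psi\rangle,
$$

and let $\chi$ be the Holevo information of $\{q_u,\rho_u\}$.

**Definition 2.** The *$k$-cell rate* is $R^{(k)}(E)=\frac1k\max\{\chi:e\le kE\}$.

Purifying the intermediate channels preserves $e$ and cannot decrease $\chi$. For isometries, it suffices to take $\dim F_1\le\dim A$ and $\dim F_{i+1}\le\dim A\,\dim B\,\dim F_i$. The maximum is therefore attained. The rate $R^{(1)}$ is the lower bound of [SHW26, Proposition 1].

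The classical–quantum coding theorem with a cost constraint [HN03] makes every $R^{(k)}(E)$ achievable. Together with Fano's inequality, it gives

$$
R(E)=\sup_kR^{(k)}(E).
$$

Concatenating schemes shows that $R(E)$ is concave, and it is clearly nondecreasing. Fix a supergradient $\nu\ge0$ at $E$. Every $n$-cell scheme, whatever its energy, then satisfies

$$
\chi-\nu e\le n\big(R(E)-\nu E\big). \tag{4}
$$

A $k$-cell scheme *attains the capacity* if $e\le kE$ and $\chi=kR(E)$. Such a scheme gives equality in (4).

## IV. When a finite block attains the capacity

### A. A necessary condition

For a scheme and a word with $q_u>0$, define

$$
\Lambda_u=\ln\rho_u-\ln\sigma,\qquad Q_u=\mathcal M_u^\dagger(\Lambda_u)-\nu H_u .
$$

Optimality of the probe makes $\psi$ an eigenvector of the average $\sum_uq_uQ_u$. Attaining the capacity requires much more.

**Theorem 1.** *If a $k$-cell scheme attains the capacity, then at least one of the following holds:*

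*(a) $[\rho_u,\sigma]=0$ for every $u$ with $q_u>0$;*

*(b) $\psi$ is an eigenvector of $Q_u$ for every $u$ with $q_u>0$.*

**Proof.** Consider only words with $q_u>0$, and put $g_u=(I-\psi)Q_u|\psi\rangle$. For a unit vector $v\perp\psi$, the derivative of $\chi-\nu e$ along $\cos t\,|\psi\rangle+\sin t\,|v\rangle$ is $2\operatorname{Re}\langle v|\sum_uq_ug_u\rangle$. Equality in (4) therefore gives

$$
\sum_uq_ug_u=0. \tag{5}
$$

We will also use the following fact about positive operators:

$$
O\ge0,\ \operatorname{Tr}[O\rho_u]=0\quad\Longrightarrow\quad\mathcal M_u^\dagger(O)|\psi\rangle=0. \tag{6}
$$

Let $\Pi$ project onto the support of $\sigma$. Append the channel $\omega\mapsto\Pi\omega\Pi+\operatorname{Tr}[(I-\Pi)\omega]\sigma$ to every $\mathcal M_u$. This preserves $\rho_u$ and, by (6), $g_u$. We may thus assume that $\sigma>0$.

Suppose that (a) fails at a word $w$ and (b) fails at a word $w'$. Define the mean-zero functions $f(u)=1_{u=w}-q_w$ and $b(u)=1_{u=w'}-q_{w'}$. Set

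$$
\delta=\sum_uq_uf(u)\rho_u=q_w(\rho_w-\sigma),\qquad v=g_{w'}/\|g_{w'}\|.
$$

Write $J=J_\sigma(\delta)$ and $\widehat J=\widehat J_\sigma(\delta)$. By (1) and (5),

$$
J<\widehat J,\qquad \kappa:=\sum_uq_ub(u)\langle v|Q_u|\psi\rangle=q_{w'}\|g_{w'}\|>0.
$$

*The new scheme.* Take $K$ large, and let

$$
\mu=e^{-K^2},\quad\lambda=\mu K^{-4},\quad\Sigma=\sigma^{\otimes K},\quad\Delta=\delta^{\otimes K},\quad G=\Delta\Sigma^{-1}.
$$

These operators satisfy

$$
G\Sigma=\Sigma G^\dagger=\Delta,\qquad\operatorname{Tr}\Delta=0,\qquad\operatorname{Tr}[G\Delta]=\operatorname{Tr}[G\Sigma G^\dagger]=\widehat J^K. \tag{7}
$$

Below, $C$ denotes constants independent of $K$, and $\mathcal E$ denotes terms of size at most $\mu^3e^{CK}$. The norms of $G$ and $\Sigma^{-1}$, and all dimensions, are at most $e^{CK}$.

The writer chooses $K+1$ words $\vec u=(u_1,\dots,u_K)$ and $u$ with probability

$$
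q_{u_1}\cdots q_{u_K}q_u\,\big(1+\mu f(u_1)\cdots f(u_K)\,b(u)\big).
$$

The marginals of $\vec u$ and $u$ are $q^{\otimes K}$ and $q$. The reader runs the original scheme on the first $K$ blocks and obtains $P_{\vec u}=\bigotimes_j\rho_{u_j}$. Conditioned on $u$, these outputs average to $\Sigma+\mu b(u)\Delta$.

The reader next applies the isometry

$$
W=\sqrt{I-\lambda^2G^\dagger G}\otimes|\psi\rangle+\lambda G\otimes|v\rangle
$$

and uses the new register as the probe for the last block. The final state is

$$
\omega_{\vec u,u}=(\operatorname{id}\otimes\mathcal M_u)(WP_{\vec u}W^\dagger).
$$

Let $\bar\omega$ be its average, and let $\chi'$ and $e'$ be the information and energy of this scheme.

*A lower bound on $\chi'$.* Form $\tilde\rho_u$ by replacing the zero eigenvalues of $\rho_u$ by $\mu^3$. Put $\tilde\Lambda_u=\ln\tilde\rho_u-\ln\sigma$, and let $\tilde\Lambda_{\vec u}$ be the sum of the $\tilde\Lambda_{u_j}$ acting on their respective factors. Then $\|\tilde\Lambda_u\|\le CK^2$ and $\|\tilde\Lambda_{\vec u}\|\le CK^3$. By (6), replacing $\Lambda_u$ by $\tilde\Lambda_u$ leaves $Q_u|\psi\rangle$ unchanged.

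Apply $-S(\omega)\ge\operatorname{Tr}[\omega\ln\tau]-\ln\operatorname{Tr}\tau$ with $\tau=\tilde\rho_{u_1}\otimes\cdots\otimes\tilde\rho_{u_K}\otimes\tilde\rho_u$. This yields

$$
\chi'\ge\mathbb E\operatorname{Tr}[\omega_{\vec u,u}\tilde\Lambda_{\vec u}]+\mathbb E\operatorname{Tr}[\omega_{\vec u,u}\tilde\Lambda_u]-D(\bar\omega\|\Sigma\otimes\sigma)-\mathcal E. \tag{8}
$$

We estimate the three terms in turn.

*The first $K$ blocks.* Writing $P=P_{\vec u}$, their reduced state is

$$
P+\lambda^2GPG^\dagger-\tfrac{\lambda^2}{2}(G^\dagger GP+PG^\dagger G)+\mathcal E .
$$

The first summand contributes $K\chi$. The second contributes at least $-CK^3\lambda^2\widehat J^K$, by (7).

For the third, note that $\mathbb E[P\tilde\Lambda_{\vec u}]=\mathbb E[P\ln P]-\Sigma\ln\Sigma$. This is a Hermitian operator bounded above by $CK\Sigma$, so the third summand contributes at least $-CK\lambda^2\widehat J^K$. Hence

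$$
\mathbb E\operatorname{Tr}[\omega_{\vec u,u}\tilde\Lambda_{\vec u}]\ge K\chi-CK^3\lambda^2\widehat J^K-\mathcal E. \tag{9}
$$

These blocks use energy $Ke$.

*The last block.* By (7), its average input conditioned on $u$ is

$$
\psi+\lambda\mu\,b(u)\widehat J^K\big(|v\rangle\langle\psi|+|\psi\rangle\langle v|\big)+\lambda^2\widehat J^K\big(|v\rangle\langle v|-\psi\big)+\mathcal E .
$$

Pairing this with $\mathcal M_u^\dagger(\tilde\Lambda_u)-\nu H_u$ and averaging gives

$$
\mathbb E\operatorname{Tr}[\omega_{\vec u,u}\tilde\Lambda_u]-\nu(e'-Ke)\ge\chi-\nu e+2\kappa\lambda\mu\widehat J^K-CK^2\lambda^2\widehat J^K-\mathcal E. \tag{10}
$$

*The average state.* Again by (7),

$$
\bar\omega=\Sigma\otimes\sigma+\Delta\otimes(\mu Y_1+\lambda Y_2)+O(\mu^2e^{CK}),
$$

where

$$
Y_1=\sum_uq_ub(u)\rho_u,\qquad Y_2=\sum_uq_u\mathcal M_u\big(|v\rangle\langle\psi|+|\psi\rangle\langle v|\big)
$$

do not depend on $K$. Inequality (2) and multiplicativity give

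$$
D(\bar\omega\|\Sigma\otimes\sigma)\le C\mu^2J^K+\mathcal E. \tag{11}
$$

Combining (8)–(11), we obtain

$$
\chi'-\nu e'-(K+1)(\chi-\nu e)\ge\mu^2\Big[\big(2\kappa K^{-4}-CK^{-5}\big)\widehat J^K-CJ^K-e^{CK-K^2}\Big].
$$

Since $J<\widehat J$, the right side is positive for large $K$. This contradicts (4). ∎

**Remark 1.** The solved cases are consistent with this condition. For jointly classical–quantum channels without an energy constraint, an optimal basis state satisfies (b). For the Pauli unitaries, the maximally entangled probe with a uniform prior satisfies both (a) and (b).

### B. Unitary memory cells

For unitary channels, Theorem 1 leads to a complete answer.

**Theorem 2.** *Let $\mathcal N^x(\cdot)=U_x(\cdot)U_x^\dagger$ with each $U_x$ unitary, and impose no energy constraint. Let $\ell$ be the dimension of $\mathcal V=\operatorname{span}\{U_x\}$. Then exactly one of the following holds:*

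1. *$R^{(1)}=R=\ln\ell$;*
2. *$R^{(k)}<R$ for every finite $k$.*

**Proof.** We may take the intermediate operations to be unitaries on a fixed space $AF$. The output for $u=(x_1,\dots,x_k)$ is then $\psi_u=V_u\psi$, with $V_u$ unitary. It is multilinear in the $U_{x_i}$, so there is a linear map $L$ on $\mathcal V^{\otimes k}$ satisfying

$$
L(U_{x_1}\otimes\cdots\otimes U_{x_k})=\psi_u .
$$

In particular, $\operatorname{rank}\sigma\le\ell^k$, and hence $R\le\ln\ell$. Suppose that a $k$-cell scheme attains the capacity. We show that $R^{(1)}=\ln\ell$.

*The average output is flat.* Here $Q_u=-V_u^\dagger(\ln\sigma)V_u$. Under either alternative of Theorem 1, each $\psi_u$ with $q_u>0$ is an eigenvector of $\sigma$. By (3), its eigenvalue is $e^{-\chi}$. Thus

$$
\sigma=\Pi/N,\qquad\chi=\ln N,
$$

for a projector $\Pi$ of rank $N$. By (3) again, every $\psi_u$ lies in the range of $\Pi$, including those with $q_u=0$. The range of $L$ therefore equals that of $\Pi$.

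*The rank is maximal.* Suppose that $N<\ell^k$. Probing each cell with half of a maximally entangled state gives outputs $\phi_u$ that span a space of dimension $\ell^k$. Using a control qubit in $F$, the reader can produce $\sqrt{1-\epsilon}\,\psi_u\oplus\sqrt\epsilon\,\phi_u$. Let the writer use the prior $q'=(1-\epsilon)q+\epsilon\cdot\mathrm{uniform}$.

The new average output has the same nonzero spectrum as $\Gamma=(1-\epsilon)\Gamma_1+\epsilon\Gamma_2$. Here $\Gamma_1$ and $\Gamma_2$ are the Gram matrices of $\sqrt{q'_u}\,\psi_u$ and $\sqrt{q'_u}\,\phi_u$.

The nonzero spectrum of $\Gamma_1$ is that of $\sum_uq'_u\psi_u=\Pi/N+O(\epsilon)$. Hence the largest $N$ eigenvalues of $\Gamma$ are $1/N+O(\epsilon)$, and the others have total weight $w=O(\epsilon)$.

Since $q'\ge\epsilon\cdot\mathrm{uniform}$, the matrix $\Gamma_2$ has $\ell^k>N$ eigenvalues at least $c\epsilon$, for some fixed $c>0$. As $\Gamma\ge\epsilon\Gamma_2$, it follows that $w\ge c\epsilon^2$. Consequently,

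$$
S(\Gamma)\ge w\ln\frac1w+(1-w)\big(\ln N-O(\epsilon^2)\big)\ge\ln N+w\ln\frac1{Nw}-O(\epsilon^2).
$$

This exceeds $\ln N$ for small $\epsilon$, a contradiction. Hence $N=\ell^k$ and $L$ is injective.

*Reduction to the first cell.* Injectivity of $L$ implies that $U\mapsto U\psi$ identifies $\mathcal V$ with the $\ell$-dimensional space $\mathcal K=\mathcal V\psi$. Regard an arbitrary operator $O$ on $\mathcal K$ as an operator on $\mathcal V$, and define $O'=L(O\otimes I)L^{-1}$ on the range of $\Pi$. Flatness gives $\operatorname{Tr}[\sigma O']=\operatorname{Tr}[O]/\ell$.

Write $\psi_u=T_uU_{x_1}\psi$, where the unitary $T_u$ comprises everything after the first cell. Then $O'\psi_u=T_uOU_{x_1}\psi$, and so

$$
\frac{\operatorname{Tr}O}{\ell}=\sum_uq_u\langle\psi_u|O'|\psi_u\rangle=\sum_uq_u\langle\psi|U_{x_1}^\dagger OU_{x_1}|\psi\rangle .
$$

Since $O$ is arbitrary, the average state after the first cell is $I_{\mathcal K}/\ell$. Therefore $R^{(1)}=\ln\ell$. ∎

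**Corollary 1.** *For linearly independent unitaries without an energy constraint, some finite block attains the capacity if and only if the channels can be distinguished perfectly in one use.*

**Proof.** Here $\ell=|\mathcal X|$, and $R^{(1)}=\ln|\mathcal X|$ holds exactly when some probe gives orthogonal outputs. ∎

### C. Generic memory cells

We now turn to noisy cells. "Almost every" refers to Lebesgue measure on Choi operators, Hamiltonians, and budgets.

**Theorem 3.** *Fix $|\mathcal X|\ge2$, $\dim A\ge2$, and $\dim B\ge2$.*

1. *Without an energy constraint, $R>R^{(1)}$ for almost every memory cell $\mathcal N$.*
2. *For almost every triple $(\mathcal N,H,E)$ with $E>\lambda_{\min}(H)$, we have $R(E)>R^{(1)}(E)$.*

*In both cases, the exceptional set is also nowhere dense.*

The proof, in Appendix A, shows that either alternative of Theorem 1 imposes more equations than the choice of probe and prior can absorb.

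**Remark 2.** Entanglement-breaking channels have nonempty interior, so Theorem 3 applies to almost every cell made of such channels. By contrast, the Holevo information of every entanglement-breaking channel is additive [Sho02].

## V. Qubit unitary channels

The cell of [LP17], also the first example in [SHW26], consists of $I$ and $\operatorname{diag}(1,e^{i\theta})$. Up to a fixed diagonal unitary and global phases, it is $U_x=e^{ix\theta Z/4}$ with $x=\pm1$. For $0<\theta<\pi$, put

$$
\gamma=\cos(\theta/2),\qquad\beta=\operatorname{artanh}\gamma .
$$

In any purified scheme, two words differing in one position satisfy

$$
\operatorname{Re}\langle\psi_u|\psi_{u'}\rangle=\gamma, \tag{12}
$$

because their overlap is an expectation value of $e^{\pm i\theta Z/2}$. Without an energy constraint, $R^{(1)}$ is therefore the binary entropy of $(1-\gamma)/2$, attained by the probe $|+\rangle$. We denote it by $h=\ln(2\cosh\beta)-\beta\gamma$.

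**Theorem 4.** *Let $0<\theta<\pi$.*

1. *For $H=|1\rangle\langle1|$ and every $E>0$, we have $R(E)>R^{(1)}(E)$.*
2. *Without an energy constraint, $R^{(k)}<R$ for every $k$.*
3. *Without an energy constraint, the least $k$ with $R^{(k)}>R^{(1)}$, denoted $k_*$, satisfies $k_*>1/(2\beta\gamma)$. As $\theta\to\pi$,*

$$
\frac{1-o(1)}{2\gamma^2}\le k_*\le\frac{(4+o(1))\ln(1/\gamma)}{\gamma^2}.
$$

**Proof.** *Part 1.* Suppose that a one-cell scheme attains the capacity. Since $\chi>0$, both letters are used and $0<e<1$. The outputs are nonorthogonal by (12), and they span the two-dimensional $H$-invariant space $\operatorname{span}\{\psi,H\psi\}$.

By Theorem 1, both outputs are eigenvectors of $\sigma$, or both are eigenvectors of $\ln\sigma+\nu H$. That operator is then scalar on this space, so $[\sigma,H]=0$. However, the off-diagonal entry of $\sigma$ in the energy basis has modulus

$$
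\sqrt{e(1-e)}\,\big|q_+e^{i\theta/2}+q_-e^{-i\theta/2}\big|\ge\gamma\sqrt{e(1-e)}>0 .
$$

*Part 2.* This follows from Corollary 1 and (12).

*Part 3, lower bound.* For any purified $k$-cell scheme, $\chi=S(\Gamma)$, where $\Gamma$ is the Gram matrix of the vectors $\sqrt{q_u}\,\psi_u$. Regard $\Gamma$ as a state of $k$ qubits, and let $X_i$ flip the $i$th letter. Equation (12) gives $\operatorname{Tr}[\Gamma X_i]=\gamma\langle\sqrt q|X_i|\sqrt q\rangle$.

With $\Gamma_0=(e^{\beta X}/2\cosh\beta)^{\otimes k}$, we obtain

$$
\chi=kh+\beta\gamma\sum_i\langle\sqrt q|I-X_i|\sqrt q\rangle-D(\Gamma\|\Gamma_0).
$$

Let $p=|\langle+^k|\sqrt q\rangle|^2$. The sum is at most $2k(1-p)$. Measuring the letters and applying Jensen's inequality gives

$$
D(\Gamma\|\Gamma_0)\ge D(q\|\mathrm{uniform})\ge-\ln p\ge1-p .
$$

Thus $\chi\le kh$ whenever $2k\beta\gamma\le1$.

*Part 3, upper bound.* Put $c=\cos(\theta/4)$ and $s=\sin(\theta/4)$, so that $c/s=e^\beta$. Read $K$ cells with $|+\rangle$. After a fixed change of basis, the output is

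$$
\sum_{z\in\{0,1\}^K}c^{K-|z|}s^{|z|}x_z|z\rangle,\qquad x_z=\prod_{i:z_i=1}x_i .
$$

Let $\bar z$ be the complement of $z$, and set $m=K-2|z|$ and $a_z=-\lambda\sinh(m\beta)$, with $\lambda$ small. Since $a_{\bar z}=-a_z$, the rule $iT|\bar z\rangle=a_z|z\rangle$ defines a Hermitian contraction $T$.

Append a qubit in state $|0\rangle$. The reflection $Z'=T\otimes Z+\sqrt{I-T^2}\otimes X$ is traceless, and hence unitarily equivalent to $Z$ on one qubit. The reader can therefore make one further cell act as $cI+ix_{K+1}sZ'$.

Use the prior $2^{-K-1}(1+\mu x_1\cdots x_{K+1})$. It correlates $x_z$ only with $x_{\bar z}x_{K+1}$. The average output thus splits into blocks on $\operatorname{span}\{|z,0\rangle,|\bar z,1\rangle\}$. With $w=(cs)^{K+1}$ and $y=(m+1)\beta$, each block has

$$
\text{trace }2w(\cosh y+\mu a_z),\qquad\text{determinant }w^2(1-a_z^2)(1-\mu^2).
$$

At $\lambda=\mu=0$, its eigenvalues are $we^{\pm y}$. The derivatives of its entropy with respect to the trace and determinant are $-1-\ln w-y\coth y$ and $y/(w\sinh y)$, extended continuously to $y=0$. Using $\sum_za_z=0$, we find

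$$
\chi-(K+1)h=2^Kw\,\big(2\lambda\mu I_1-\lambda^2I_2-\mu^2I_3\big)+O\big((\lambda^2+\mu^2)^2\big),
$$

where, for uniform $z$,

$$
I_1=\mathbb E[\sinh(m\beta)\,y\coth y],\qquad I_2=\mathbb E\Big[\frac{y\sinh^2(m\beta)}{\sinh y}\Big],\qquad I_3=\mathbb E\Big[\frac y{\sinh y}\Big]\le1 .
$$

It suffices to make $I_1^2>I_2$.

Assume $\beta\le1$. The function $y\coth y$ is even, increases on $[0,\infty)$, and has slope at least $1/2$ on $[1,\infty)$. Pair $m$ with $-m$, and retain the terms with $|m|\beta\ge2$. This gives

$$
I_1\ge\tfrac\beta2\big(\mathbb E\sinh|m\beta|-\sinh2\big)\ge\tfrac\beta2\big(\cosh^K\beta-5\big).
$$

Next, $y/\sinh y\le(1+2|y|)e^{-|y|}$ and $\mathbb E[m\beta\sinh(m\beta)]\le K\beta^2\cosh^K\beta$. Hence

$$
I_2=O\big((1+K\beta^2)\cosh^K\beta\big).
$$

Fix $\epsilon>0$ and take $K=\lceil(4+\epsilon)\beta^{-2}\ln(1/\beta)\rceil$. As $\beta\to0$, we have $\cosh^K\beta=\beta^{-2-\epsilon/2+o(1)}$, so $I_1^2/I_2\to\infty$. Since $\beta\sim\gamma$, this proves the claim. ∎

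## VI. Discussion

**Summary.** A block scheme can attain the reading capacity only if it satisfies a commutation condition or a word-by-word stationarity condition. This rules out the single-cell rate for almost every memory cell. Without an energy constraint, it also rules out every finite block for every unitary cell whose single-cell rate is below $\ln\ell$. The qubit example shows that exact agreement among thousands of initial block rates need not indicate that the capacity has been found.

**Future directions.** For generic noisy cells, we have excluded attainment only at $k=1$. Theorem 1 holds for every $k$, but our dimension count does not extend to tensor powers. Whether almost every cell fails to attain its capacity at all block lengths remains open, as does an energy-constrained version of Theorem 2.

The gains constructed here are very small, and we have not optimized them. Our protocols use quantum feed-forward, but we have not shown that they outperform entangled parallel probes of unbounded length. The logarithmic gap in Theorem 4 also remains to be closed.

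## References

- [CEM+15] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García, and S. Strelchuk, Nat. Commun. **6**, 6739 (2015).
- [Das26] S. Das, *Classical capacity of quantum channels: Optimal signals and regularization*, arXiv:2612.29236.
- [DVC+01] W. Dür, G. Vidal, J. I. Cirac, N. Linden, and S. Popescu, Phys. Rev. Lett. **87**, 137901 (2001).
- [DW19] S. Das and M. M. Wilde, *Quantum reading capacity: General definition and bounds*, arXiv:1703.03706.
- [HHLW10] A. W. Harrow, A. Hassidim, D. W. Leung, and J. Watrous, Phys. Rev. A **81**, 032339 (2010).
- [HN03] M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory **49**, 1753 (2003).
- [LP17] C. Lupo and S. Pirandola, *Super-additivity and entanglement assistance in quantum reading*, arXiv:1603.01433.
- [MDS+13] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013).
- [Pet96] D. Petz, Linear Algebra Appl. **244**, 81 (1996).
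- [Pir11] S. Pirandola, Phys. Rev. Lett. **106**, 090504 (2011).
- [PLGMB11] S. Pirandola, C. Lupo, V. Giovannetti, S. Mancini, and S. L. Braunstein, *Quantum reading capacity*, arXiv:1107.3500.
- [PW26] V. Pascual Abraldes and A. Winter (2026), as cited in [SHW26].
- [Ren17] J. M. Renes, New J. Phys. **19**, 072001 (2017).
- [Sho02] P. W. Shor, J. Math. Phys. **43**, 4334 (2002).
- [SHW26] V. Singh, Z. Huang, and M. M. Wilde, *Efficiently computable bounds on the energy-constrained quantum reading capacity*, arXiv:2610.08945.
- [Sid21] V. Siddhu, Nat. Commun. **12**, 5750 (2021).
- [SW01] B. Schumacher and M. D. Westmoreland, Phys. Rev. A **63**, 022308 (2001).
- [vdD98] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press (1998).
- [Wil96] A. J. Wilkie, J. Amer. Math. Soc. **9**, 1051 (1996).
- [XF26] Y. Xu and K. Fang, *Finite attainment and efficient computation of regularized quantum channel relative entropy*, arXiv:2611.02425.

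## Appendix A: Proof of Theorem 3

Let $d=\dim A$ and $d_B=\dim B$. Let $\mathfrak M$ be the set of cells with positive definite Choi operators and not all channels equal. The remaining cells form a null, nowhere dense set.

Every set whose dimension we count is definable in the real exponential field, which is o-minimal [Wil96]. We use the following facts [vdD98, Chapter 4]:

- Definable maps do not increase dimension.
- A definable family with base dimension $a$ and fibers of dimension $b$ has dimension $a+b$.
- A definable set of less than full dimension is null and nowhere dense.

Suppose that a one-cell scheme $(q,\psi)$ attains the capacity. Since $E>E_0$, some probe of full Schmidt rank is allowed, so $\chi>0$. Restrict the reference to $F=\mathbb C^r$, where $r$ is the Schmidt rank of $\psi$. Label the letters in the support of $q$ by $1,\dots,m$, with $m\ge2$. There are finitely many choices of $r$ and of this support, and we fix one.

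The outputs are positive definite on $BF$ and have the common marginal $\psi_F$. We use only (3), (5), and alternatives (a) and (b). These conditions are invariant under the free action of $U(r)$ on $\psi$.

### 1. The stationarity equations

For an operator $O$ on $F$,

$$
\langle\psi|O^\dagger Q_x|\psi\rangle=\operatorname{Tr}\Big[O^\dagger\big(\operatorname{Tr}_B(\Lambda_x\rho_x)-\nu\operatorname{Tr}_A(H\psi)\big)\Big].
$$

Thus (b) makes $\operatorname{Tr}_B(\Lambda_1\rho_1)$ Hermitian, which means that

$$
\operatorname{Tr}_B\big([\ln\sigma,\rho_1-\sigma]\big)=0. \tag{A1}
$$

If $\nu=0$, then (b) also gives

$$
\operatorname{Tr}_B(\Lambda_1\rho_1)=\chi\psi_F. \tag{A2}
$$

If $\nu=0$, then under either alternative (5) gives

$$
\sum_xq_x\operatorname{Tr}_B(\Lambda_x\rho_x)=\chi\psi_F. \tag{A3}
$$

Write $|\psi\rangle=\sum_i|\psi_i\rangle|i\rangle$, and let $a$ range over an orthonormal basis of $\ker\psi_A$. Then

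$$
\langle a,j|\mathcal N^{x\dagger}(\Lambda_x)|\psi\rangle=\sum_i\operatorname{Tr}\big[\langle j|\Lambda_x|i\rangle\,Y_{xia}\big],\qquad Y_{xia}=\mathcal N^x(|\psi_i\rangle\langle a|). \tag{A4}
$$

With $\psi$ and the outputs fixed, the traceless complex matrices $Y_{xia}$ are independent coordinates on the remaining choices of $\mathcal N$.

### 2. Coordinates for the ensemble

Put $n=rd_B$. The space $\mathcal Z$ of Hermitian operators with $\operatorname{Tr}_B\delta=0$ has dimension $\zeta=n^2-r^2$. Let $\delta_x=q_x(\rho_x-\sigma)\in\mathcal Z$, so that $\sum_x\delta_x=0$.

The function $t\mapsto D(\sigma+t\delta_x\|\sigma)$ is strictly increasing for $t>0$. By (3), the ensemble is therefore determined by $\sigma$, by $\chi$, and by $(\delta_1,\dots,\delta_{m-1})$ up to a common positive factor. Indeed, these data fix each $\rho_x=\sigma+t_x\delta_x$, and then $q_x\propto1/t_x$. They comprise $r^2-1+m\zeta$ parameters.

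Given the ensemble, $\psi$ has $2dr-r^2$ parameters and $\mathcal N$ has $\dim\mathfrak M-m\zeta$. The triples $(\mathcal N,\psi,q)$ under consideration thus have dimension at most

$$
\dim\mathfrak M+2dr-1-c. \tag{A5}
$$

Here $c$ is the codimension of the conditions on $(\sigma,\delta_1,\chi)$, plus the number of independent real linear equations on the $Y_{xia}$.

### 3. Three codimension bounds

Write $\delta=\delta_1$ and $M=\ln\sigma$. The conditions on $(M,\delta)$ below are unchanged by adding a scalar to $M$, so we may let $M$ range over all Hermitian matrices.

*(i) The condition $[M,\delta]=0$ has codimension at least $r^2$.*

Simultaneous diagonalization shows that commuting Hermitian pairs have dimension at most $n^2+n$. The ambient dimension is $2n^2-r^2$. Since $n\ge2r$, the difference is at least $3r^2-2r\ge r^2$.

*(ii) Condition (A1) has codimension at least $r^2-1$.*

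Expand $\delta=\sum_j\tau_j\otimes\delta^{(j)}$ in a basis of $d_B^2-1\ge3$ traceless Hermitian matrices $\tau_j$. Let $p$ be the dimension of the space of Hermitian operators on $F$ commuting with every $\delta^{(j)}$. Taking adjoints shows that the linear map $M\mapsto i\operatorname{Tr}_B([M,\delta])$ has rank $r^2-p$.

It remains to show that a given value $p\ge2$ occurs in codimension at least $p-1$. The eigenvalue multiplicities $m_i$ of $\delta^{(1)}$ satisfy $\sum_im_i^2\ge p$. This costs codimension $\sum_i(m_i^2-1)\ge p-r$.

Moreover, $\delta^{(2)}$ and $\delta^{(3)}$ commute with a common projector of some rank $0<s<r$. This costs codimension at least $4s(r-s)-2s(r-s)\ge r-1$. These conditions involve separate matrices, so their codimensions add.

*(iii) For $r\ge2$, conditions (A1) and (A2) together have codimension at least $r^2$ in $(M,\delta,\chi)$.*

Along $\rho_t=\sigma+t\delta$, consider the analytic function

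$$
\Theta(t)=\operatorname{Tr}_B\big((\ln\rho_t-M)\rho_t\big)-D(\rho_t\|\sigma)\,\sigma_F .
$$

Condition (A2) says that $\Theta(t_1)=0$. In an eigenbasis of $M$, one finds

$$
\Theta'(0)=\operatorname{Tr}_B\big(\varphi(\operatorname{ad}_M)\delta\big),\qquad\varphi(y)=\frac y{e^y-1}=1-\frac y2+\frac{y^2}{12}+\cdots,
$$

where $\operatorname{ad}_M=[M,\cdot\,]$. If $\Theta'(0)\ne0$, only isolated values of $\chi$ satisfy (A2). This adds one to the codimension in (ii).

Now consider the pairs with $\Theta'(0)=0$. Those with $\delta=\delta_B\otimes I_F$ already have codimension $(d_B^2-1)(r^2-1)\ge r^2$. For any other $\delta$, choose a Hermitian $O$ on $F$ with $[O,\delta]\ne0$. The matrix $M=t(\delta+O)$ satisfies (A1), while

$$
\operatorname{Tr}\big[O\,\varphi(\operatorname{ad}_M)\delta\big]=-\frac{t^2}{12}\big\|[O,\delta]\big\|_2^2+O(t^3).
$$

Hence $\Theta'(0)=0$ defines a proper analytic subset of the linear space of solutions $M$ to (A1). This again adds one to the codimension.

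### 4. The case $\nu=0$

By (5) and (A4),

$$
\sum_{x,i}q_x\operatorname{Tr}\big[\langle j|\Lambda_x|i\rangle\,Y_{xia}\big]=0\qquad\text{for all }j,a .
$$

We claim that these $2r(d-r)$ real equations are independent. Different $a$ involve different variables. A dependence among the $j$ would give a unit vector $j$ and scalars $c_{xi}$ with $\langle j|\Lambda_x|i\rangle=c_{xi}I_B$ for all $x,i$.

Substitute this into (A3) and cancel the invertible matrix $\psi_F$. We obtain $\sum_{x,i}q_xc_{xi}\langle i|=\chi\langle j|$, and therefore

$$
\langle j|\sum_xq_x\Lambda_x|j\rangle=\chi I_B>0 .
$$

Operator concavity of the logarithm gives $\sum_xq_x\Lambda_x\le0$, a contradiction.

Under (a), or under (b) with $r\ge2$, bounds (i) and (iii) now give

$$
c\ge r^2+2r(d-r)=2dr-r^2 .
$$

Under (b) with $r=1$, expression (A4) vanishes for each letter separately. No $\Lambda_x$ is scalar, because $\rho_x\ne\sigma$. Hence $c\ge2m(d-1)\ge2d-1$, which is the same bound.

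By (A5), the triples have dimension at most $\dim\mathfrak M+r^2-1$. Each nonempty fiber over $\mathcal N$ contains a $U(r)$ orbit of dimension $r^2$. The exceptional cells therefore lie in a definable set of dimension at most $\dim\mathfrak M-1$. This proves part 1, and also part 2 when $\nu=0$.

### 5. The case $\nu>0$

Here $c\ge1$. Under (a), this follows from (i). Under (b) with $r\ge2$, it follows from (ii). Under (b) with $r=1$, expression (A4) must be the same for letters $1$ and $2$, which is a nontrivial linear condition.

Equation (5) reads

$$
\nu H|\psi\rangle=\sum_xq_x\mathcal N^{x\dagger}(\Lambda_x)|\psi\rangle-\xi|\psi\rangle
$$

for some real $\xi$. Given $\nu$ and $\xi$, this fixes the action of $H$ on the support of $\psi_A$, leaving $(d-r)^2$ parameters. Equality in (4) forces $E=\langle\psi|H|\psi\rangle$.

After removing the $U(r)$ orbits, the exceptional triples $(\mathcal N,H,E)$ lie in a definable set of dimension at most

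$$
(\dim\mathfrak M+2dr-2)+2+(d-r)^2-r^2=\dim\mathfrak M+d^2 .
$$

The space of all triples has dimension $\dim\mathfrak M+d^2+1$. This completes the proof. ∎
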